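\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ICG}{\mathrm{IC_G}}
\newcommand{\ICR}{\mathrm{IC_R}}
\newcommand{\AG}{\mathrm{A_G}}
\newcommand{\AR}{\mathrm{A_R}}

\title{Adding Up the Queries:\\
Short Proofs of the Separations Between In-Context and Agentic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
According to Kratsios, Neuman and Petersen, requiring a learner to consist of bounded-size ReLU networks can preserve, create, or destroy the advantage of adaptive queries over fixed ones. We give short, self-contained proofs of their three separation theorems, with the same task families, query budgets and error bounds. One interpolation formula yields all the realizable agents, and the pigeonhole principle replaces VC theory. In the third and hardest separation, both lower bounds follow from one observation: the sum of the query points of a successful learner reveals the location of the hidden spike. That theorem involves a choice of hard function. We make the choice explicit, and show that the theorem fails if the choice is left arbitrary.
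\end{abstract}

\section{Introduction}

A learner who must recover a function from $N$ of its values can fix the sample points beforehand (\emph{in-context learning}) or select each one after seeing the earlier values (\emph{agentic learning}). Its rules may be arbitrary maps, or they may have to be ReLU networks with at most $m$ weights. Kratsios, Neuman and Petersen~\cite{KNP} study the four resulting regimes: $\ICG$ and $\AG$ for general learners, and $\ICR$ and $\AR$ for ReLU-realizable ones. Write ``$<$'' when the regime on the right achieves a strictly smaller worst-case error. Adaptivity never does harm, and it is useless when there is only one task. The main result of~\cite{KNP} is that the other three conceivable patterns all occur:

\begin{center}
\begin{tabular}{lccl}
\hline
\textbf{Task family} & \textbf{General} & \textbf{ReLU-realizable} & \textbf{Statement}\\
\hline
cubical-path & $\ICG<\AG$ & $\ICR<\AR$ & Theorem~\ref{thm:path}\\
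pointed-value & $\ICG=\AG$ & $\ICR<\AR$ & Theorem~\ref{thm:value}\\
address-spike & $\ICG<\AG$ & $\ICR=\AR$ & Theorem~\ref{thm:address}\\
\hline
\end{tabular}
\end{center}

We prove all three theorems without appeal to any outside result. There are three simplifications.
\begin{itemize}
\item \emph{The queries can be added up.} On the address-spike family, a successful learner places one query in each of $N$ short intervals, of which only one moves with the task. The sum of the queries therefore locates the moving interval, in whatever order they were made. This sum is constant for an in-context learner. For a ReLU agent, it is a small network along one coordinate axis. Both lower bounds follow at once.
\item \emph{Hardness is a pigeonhole argument.} A network with $r$ neurons is affine on the segment between some two of any $2^r+1$ points. This gives explicit hard functions and replaces the VC-dimension bound that~\cite{KNP} takes from~\cite{AB}.
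\item \emph{One formula builds the agents.} McShane's formula~\cite{McShane} shows that, on a finite family of ReLU tasks, every exact agent can be made realizable. The cubical-path search thus needs no purpose-built network. The same formula multiplies approximately, replacing the construction that~\cite{KNP} takes from~\cite{Yarotsky}.
\end{itemize}

The first simplification also closes a gap. The address-spike family is built from a function $g$ that networks of size $m$ cannot approximate. The argument in~\cite{KNP} uses only this hardness: it reorders the queries and regards the last one as a network of size $m$ in the task parameters. However, a query map acts on the earlier queries and responses, and these may already contain the results of substantial computation. Proposition~\ref{prop:choice} exhibits a permitted $g$ for which the claimed lower bound is false. The theorem must therefore be understood for a suitable $g$, and we prove it in that form, for all $N\ge3$ and all $m$. Every other assertion is proved for every permitted choice.

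\section{Related work}

\paragraph{In-context and agentic learning.}
The model, the task families and the three theorems are due to~\cite{KNP}, and we know of no other proof. We also keep that paper's query strategies, and its choice of an unsampled region in Theorems~\ref{thm:path}(ii) and~\ref{thm:value}(iii). The idea that a successful address-spike learner must visit every hat is found there too. Our additions are the summation argument, the restriction to an axis, the uniform treatment of realizability, and the counterexample.

\paragraph{Information-based complexity.}
Running an adaptive algorithm on one input and then altering that input away from the queries is the classical lower-bound method of this field~\cite{TWW}. Lemma~\ref{lem:fool} is the version we need. See~\cite{KNU} for recent comparisons of adaptive and non-adaptive algorithms without constraints on their representation.

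\paragraph{Approximation by ReLU networks.}
Our two lemmas on networks adapt known ideas. Counting activation patterns gives the bound of $2^r$ linear regions in~\cite[Proposition~3]{MPCB}, the convexity of activation regions is recorded in~\cite{HR}, and rapidly alternating targets are used for lower bounds in~\cite{Telgarsky}. For Lipschitz extension by ReLU networks, see~\cite{HK,PZ}.

\section{Setup}\label{sec:setup}

We use the model of~\cite{KNP}. A task family $\mathcal T$ is a set of real functions on $\mathcal X=[0,1]^d$, and $\|\cdot\|$ denotes the uniform norm. The \emph{size} of a ReLU network is its number of non-zero weights and biases.

It is convenient to describe networks without layers. A \emph{circuit} evaluates finitely many \emph{gates} in turn. Each gate applies $t\mapsto t_+=\max\{t,0\}$ to an affine function of the inputs and the earlier gates, and the output is affine in the inputs and the gates. A network of size $m$ is a circuit with at most $m$ gates, and every circuit can be written as a network; see Appendix~\ref{app:models}.

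\begin{definition}[Learners]
An \emph{agentic learner}, or agent, $\Psi$ with $N$ queries is given by a point $x_1\in\mathcal X$, query maps $\Phi_2,\dots,\Phi_N$ with values in $\mathcal X$, and a predictor $F$. On a task $f$ it computes
\[
y_n=f(x_n),\qquad C_n=(x_1,y_1,\dots,x_n,y_n),\qquad x_{n+1}=\Phi_{n+1}(C_n),
\]
until it holds the \emph{context} $C_N$, and returns $\Psi(f)=F(C_N,\cdot)$. Its \emph{error} is $\sup_{f\in\mathcal T}\|\Psi(f)-f\|$. An \emph{in-context learner} uses fixed points $x_1,\dots,x_N$ instead. A learner is \emph{realizable with weight budget $m$} if its predictor and its query maps, if any, are ReLU networks of size at most $m$ each.
\end{definition}

\begin{definition}[Comparison of regimes]
Fix $\mathcal T$, the query budget $N$ and, for the realizable regimes, the weight budget $m$. Then $\mathsf R_1\le\mathsf R_2$ means that each learner in $\mathsf R_1$ is matched by a learner in $\mathsf R_2$ with no larger error. If so, we write $\mathsf R_1=\mathsf R_2$ when the converse holds too, and $\mathsf R_1<\mathsf R_2$ when it does not.
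\end{definition}

The lower bounds rest on two lemmas, one about information and one about computation.

\begin{lemma}[Indistinguishable tasks]\label{lem:fool}
Let $f,f_0,f_1\in\mathcal T$ with $\|f_0-f_1\|\ge1$. If $f_0$ and $f_1$ agree with $f$ at all points that $\Psi$ queries on $f$, then $\Psi$ has error at least $1/2$.
\end{lemma}

\begin{proof}
By induction on $n$, the three tasks produce the same $C_n$. Hence $\Psi(f_0)=\Psi(f_1)$, and the triangle inequality applies.
\end{proof}

\begin{lemma}[Hard functions]\label{lem:hard}
Let $w$ be a real function on a convex set. Suppose that $w$ vanishes at $2^r+1$ points and takes the value $1$ somewhere on the segment between any two of them. Then every circuit $\varphi$ with at most $r$ gates satisfies $|\varphi-w|\ge1/2$ at some point.
\end{lemma}

\begin{proof}
At some two of the points, the set of gates with positive argument is the same. By induction over the gates, each argument is affine on the segment joining these points and does not change sign there, so each gate is affine there. Thus $\varphi$ is affine on the segment, and cannot be below $1/2$ at both ends and above $1/2$ in between.
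\end{proof}

Call a continuous $g:[0,1]^k\to[a,b]$ \emph{$m$-hard} if its uniform distance from every network of size at most $m$ is at least $(b-a)/2$. Our example is
\begin{equation}\label{eq:w}
w_r(u)=\sin^2\bigl(2^r\pi(u_1+\dots+u_k)\bigr).
\end{equation}
For each coordinate vector $e_i$, Lemma~\ref{lem:hard} applies to $t\mapsto w_r(te_i)$ on $[0,1]$, with the zeros $t=j2^{-r}$, $0\le j\le2^r$. In particular, $w_r$ is $m$-hard whenever $r\ge m$.

\section{Main Results}

\subsection{Adaptivity does no harm}

\begin{proposition}\label{prop:mono}
On every task family, $\ICG\le\AG$, and $\ICR\le\AR$ if $m\ge d$.
\end{proposition}

\begin{proof}
A fixed query is a constant query map, which needs at most $d$ biases.
\end{proof}

A strict relation therefore follows whenever some agent has error below $1/2$ and no in-context learner does.

\subsection{An advantage preserved by realizability}

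Fix $d,L\in\mathbb N$ and $\kappa\in(0,1/2)$. A closed dyadic cube $Q\subseteq[0,1]^d$ of level $n$ has side $2^{-n}$, centre $c(Q)$, and $2^d$ children of level $n+1$. The bump that~\cite{KNP} attaches to $Q$ can be written as
\[
\theta_Q(x)=\min\Bigl\{1,\ \frac{(1/2-2^n\|x-c(Q)\|_\infty)_+}{1/2-\kappa}\Bigr\}.
\]
It is a circuit, equals $1$ at $c(Q)$, and vanishes off the interior of $Q$. The \emph{cubical-path} family $\mathcal T^{\rm path}_{d,L}$ consists of the functions
\[
f=\sum_{n=1}^L\theta_{Q_n},\qquad\text{where $Q_0=[0,1]^d$ and each $Q_n$ is a child of $Q_{n-1}$.}
\]

\begin{theorem}\label{thm:path}
On $\mathcal T^{\rm path}_{d,L}$:
\begin{enumerate}
\item[\rm(i)] some realizable agent with $2^dL$ queries has error $0$;
\item[\rm(ii)] every in-context learner with fewer than $2^{d(L-1)}$ queries has error at least $1/2$.
\end{enumerate}
Hence $\ICG<\AG$ and $\ICR<\AR$ whenever $2^dL\le N<2^{d(L-1)}$ and $m$ is large enough for~{\rm(i)}.
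\end{theorem}

A general agent finds the path by descending the dyadic tree. Its advantage survives because the family is finite and its members are circuits. Appendix~\ref{app:path} contains the proof.

\subsection{An advantage created by realizability}

From now on $\mathcal X=[0,1]$, $N\ge3$, $m\ge1$ and $0<\delta<1/(6N)$. Put
\[
h_a(x)=\bigl(1-|x-a|/\delta\bigr)_+,\qquad q_i=\frac{i-1}{2(N-1)}\quad(1\le i\le N).
\]
For each $a\in[2/3,1]$, the points $q_1,\dots,q_N,a$ are more than $2\delta$ apart, so their hats have disjoint supports. Let $g:[0,1]^{N-2}\to[0,1]$ be any $m$-hard function, such as $w_m$. The \emph{pointed-value} family $\mathcal T^{\rm val}_{N,m}$ consists of
\[
f^{\rm val}_{s,a}=a\,h_{q_1}+\sum_{i=2}^{N-1}s_ih_{q_i}+g(s)\,h_a,
\qquad s=(s_2,\dots,s_{N-1})\in[0,1]^{N-2},\quad a\in[2/3,1].
\]

\begin{theorem}\label{thm:value}
Let $\eta>0$, and let $m$ exceed a threshold that depends only on $N$ and $\eta$. On $\mathcal T^{\rm val}_{N,m}$, with budgets $N$ and $m$:
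\begin{enumerate}
\item[\rm(i)] some general in-context learner querying $q_1,\dots,q_N$ has error $0$;
\item[\rm(ii)] some general agent has error $0$;
\item[\rm(iii)] every realizable in-context learner has error at least $1/2$;
\item[\rm(iv)] some realizable agent has error at most $\eta$.
\end{enumerate}
Hence $\ICG=\AG$ and, if $\eta<1/2$, also $\ICR<\AR$.
\end{theorem}

An agent can look up $g(s)$ at the point $a$, while a learner whose fixed queries miss that hat has to compute it. Appendix~\ref{app:value} contains the proof.

\subsection{An advantage destroyed by realizability}

Let $\tau(t)=2\min\{t,1-t\}$ and $\widehat s=(\tau(s_1),\dots,\tau(s_{N-1}))$. Given a surjective $m$-hard function $g:[0,1]^{N-1}\to[2/3,1]$, set $q^*(s)=g(\widehat s)$. The map $q^*$ is again onto $[2/3,1]$. The \emph{address-spike} family $\mathcal T^{\rm addr}_{N,m}$ consists of
\[
f^{\rm addr}_{s,\beta}=\sum_{i=1}^{N-1}s_ih_{q_i}+\beta\,h_{q^*(s)},
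\qquad s\in[0,1]^{N-1},\quad\beta\in\{0,1\}.
\]
By Lemma~\ref{lem:hard}, one permitted choice is
\begin{equation}\label{eq:g}
g=\tfrac13\,(2+w_{Nm}).
\end{equation}

\begin{theorem}\label{thm:address}
Let $N\ge3$ and $m\ge1$, and choose $g$ as in~\eqref{eq:g}. On $\mathcal T^{\rm addr}_{N,m}$, with $N$ queries:
\begin{enumerate}
\item[\rm(i)] some general agent, adaptive only in its last query, has error $0$;
\item[\rm(ii)] every in-context learner has error at least $1/2$;
\item[\rm(iii)] every agent whose query maps are ReLU networks of size at most $m$ has error at least $1/2$, whatever its predictor.
\end{enumerate}
Hence $\ICG<\AG$ and $\ICR=\AR$. Parts {\rm(i)} and {\rm(ii)} hold for every surjective $m$-hard $g$.
\end{theorem}

If the error is below $1/2$, the queries add up to $q^*(s)$ plus a known constant, to within $1/6$. To control this sum for a ReLU agent, we switch on only the hat that contains its first query. All later responses are then zero, and the agent is simply a chain of its own networks. Appendix~\ref{app:address} contains the proof.

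The next statement is not needed for the theorems. It shows that $g$ cannot be left arbitrary in~(iii), even if it is required to be hard for networks far larger than the agent's.

\begin{proposition}\label{prop:choice}
For every $N\ge3$ there is an $m_0$ with the following property. For every $m$, there is a surjective $m$-hard $g$ whose address-spike family is learned with error at most $3/8$ by a realizable agent with $N$ queries and weight budget $m_0$. In particular, $\ICR<\AR$ on this family when $m\ge m_0$.
\end{proposition}

The reason is that a query on the slope of a hat returns an exact product, which no ReLU network can compute. Appendix~\ref{app:choice} contains the proof.

\appendix

\section{Networks and circuits}\label{app:models}

A ReLU network alternates affine maps with the coordinatewise map $t\mapsto t_+$. If its size is $m$, at most $m$ hidden neurons have a non-zero incoming weight. The others are constant, so the network is a circuit with at most $m$ gates. Conversely, a circuit becomes a network if we evaluate one gate per layer and carry earlier values forward by $t=t_+-(-t)_+$. The resulting size is bounded in terms of the numbers of inputs, outputs and gates.

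Circuits are closed under affine combinations and composition, and the gate counts add. They are also closed under absolute values, maxima and minima, since $\max\{a,b\}=a+(b-a)_+$. Every query map we construct is understood to end with $t\mapsto t_+-(t-1)_+$ in each coordinate, so that all its values lie in $\mathcal X$.

\section{Realization by McShane's formula}\label{app:mcshane}

\begin{lemma}\label{lem:max}
Let $Z\subseteq\mathbb R^k$ and $\lambda\ge0$, and let $u_z:\mathcal X\to\mathbb R$, $z\in Z$, be circuits with $\|u_z-u_{z'}\|\le\lambda\|z-z'\|_1$. For every non-empty finite $P\subseteq Z$, the circuit
\[
U(z,x)=\max_{p\in P}\bigl(u_p(x)-\lambda\|z-p\|_1\bigr)
\]
satisfies $\|U(z,\cdot)-u_z\|\le2\lambda\min_{p\in P}\|z-p\|_1$ for all $z\in Z$.
\end{lemma}

\begin{proof}
The term indexed by $p$ lies between $u_z(x)-2\lambda\|z-p\|_1$ and $u_z(x)$.
\end{proof}

We use two special cases.
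\begin{itemize}
\item \emph{Finite tables.} If $Z$ is finite, a suitable $\lambda$ always exists. Taking $P=Z$ gives one circuit with $U(z,\cdot)=u_z$ for all $z\in Z$.
\item \emph{Products.} Take $Z=\mathcal X=[0,1]$, $u_z(x)=zx$, $\lambda=1$ and $P=\{0,1/K,\dots,1\}$. This gives a circuit $M_K$ with $|M_K(z,x)-zx|\le1/K$ on $[0,1]^2$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

\begin{proof}
(i) Suppose that $Q_0,\dots,Q_{n-1}$ are known, and let $Q$ be a child of $Q_{n-1}$. Its centre is interior to no other dyadic cube of level $n$ or higher. Hence $f(c(Q))$ exceeds the known number $\sum_{l=1}^{n-1}\theta_{Q_l}(c(Q))$ exactly when $Q=Q_n$. So a general agent identifies $f$ with $2^d$ queries per level.

There are finitely many tasks, so this agent meets finitely many contexts. Each coordinate of each query map is thus a finite table of constants, and the predictor is a finite table of tasks. Lemma~\ref{lem:max} realizes them all.

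(ii) The queries miss the interior of some cube of level $L-1$. Take two paths ending in different children of that cube. Their tasks agree at the queries and differ by $1$ at the centre of either child, so Lemma~\ref{lem:fool} applies.

The two strict relations follow from Proposition~\ref{prop:mono}, since an agent may ignore surplus queries.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}

\begin{proof}
(i), (ii) The values at $q_1,\dots,q_{N-1}$ are $a,s_2,\dots,s_{N-1}$, and they determine the task.

(iii) Since $2N\delta<1/3$, some $a\in[2/3,1]$ is farther than $\delta$ from all $N$ queries. Fix this $a$. Each entry of the context of $f^{\rm val}_{s,a}$ is then a constant or a fixed multiple of a single $s_i$. Substitute these entries, and $x=a$, into the predictor. Each first-layer weight contributes to at most one new weight or bias, so we obtain a network in $s$ of size at most $m$. Its target $f^{\rm val}_{s,a}(a)=g(s)$ is $m$-hard, so the error is at least $1/2$.

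(iv) Query $x_n=q_n$ for $n<N$, and then $x_N=y_1=a$. The task equals $\sum_{n=1}^Ny_nh_{x_n}$. For $K=\lceil N/\eta\rceil$, the predictor $\sum_{n=1}^NM_K(y_n,h_{x_n}(x))$ therefore has error at most $\eta$. The number of gates depends only on $N$ and $K$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:path} and~\ref{thm:value} assert no rate for the network size, here or in~\cite{KNP}, and Lemma~\ref{lem:max} gives larger networks than those designed there. If size matters, $M_K$ can be replaced by the multiplier of~\cite{Yarotsky}. The tables for the path can be replaced by the following form of the recursion in~\cite{KNP}, which computes the centres $c_n=c(Q_n)$ with $O(d2^dL^2)$ gates:
\[
c_n=c_{n-1}+2^{-n-1}\sum_{\sigma\in\{\pm1\}^d}\Bigl(f(x_\sigma)-\sum_{l=1}^{n-1}\theta_{Q_l}(x_\sigma)\Bigr)\sigma,
\qquad x_\sigma=c_{n-1}+2^{-n-1}\sigma.
\]
\end{remark}

\section{Proof of Theorem~\ref{thm:address}}\label{app:address}

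\begin{proof}
(i) Read $s$ at $q_1,\dots,q_{N-1}$, and then read $\beta$ at $q^*(s)$.

For (ii) and (iii), suppose that a learner has error below $1/2$. Let $x_1(s),\dots,x_N(s)$ be its queries on the spike-free task $f^{\rm addr}_{s,0}=\sum_is_ih_{q_i}$. Consider the $N$ disjoint open intervals of radius $\delta$ about $q_1,\dots,q_{N-1},q^*(s)$. Each contains a query: otherwise, setting the corresponding coefficient ($s_i$ or $\beta$) to $0$ and to $1$ gives two tasks to which Lemma~\ref{lem:fool} applies. So there is exactly one query in each interval. Adding them up gives
\begin{equation}\label{eq:sum}
|S(s)-q^*(s)|<N\delta<\frac16\quad\text{for all $s$,}
\qquad\text{where}\quad S(s)=\sum_{n=1}^Nx_n(s)-\sum_{i=1}^{N-1}q_i .
\end{equation}

(ii) For an in-context learner, $S$ is constant. This contradicts~\eqref{eq:sum}, because $q^*$ takes both values $2/3$ and $1$.

(iii) The first query $x_1$ is fixed, and cannot be within $\delta$ of both $2/3$ and $1$. It therefore lies in the interval about some $q_i$. Take $s=te_i/2$ with $t\in[0,1]$, so that the task is $\frac t2h_{q_i}$ and $\widehat s=te_i$. The first response is linear in $t$. All later responses are $0$, since no other query enters that interval. Chaining the $N-1$ query maps now shows that $\varphi(t)=3S(te_i/2)-2$ is a circuit with at most $Nm$ gates. By~\eqref{eq:g} and~\eqref{eq:sum}, $|\varphi(t)-w_{Nm}(te_i)|<1/2$ on $[0,1]$, contradicting Lemma~\ref{lem:hard}.

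Parts (i) and (ii) give $\ICG<\AG$. All tasks take values in $[0,1]$, so the constant predictor $1/2$, which has size one, attains error $1/2$. With (iii), this gives $\ICR=\AR$.
\end{proof}

\section{Proof of Proposition~\ref{prop:choice}}\label{app:choice}

\begin{proof}
Put $p(u)=(1-u_1/4)u_2$ on $[0,1]^{N-1}$. Choose $2^m+1$ points on the strictly convex arc $u_2=2/(4-u_1)$, with any further coordinates equal to $0$. Then $p=1/2$ at these points, and for some $\varepsilon>0$ we have $p\ge1/2+\varepsilon$ at the midpoint of any two of them. Lemma~\ref{lem:hard} applies to $w=\min\{1,|p-1/2|/\varepsilon\}$, so $g=(2+w)/3$ is $m$-hard and onto $[2/3,1]$.

The agent reads $y_i=s_i$ at $q_i$ for all $i<N$ except $i=2$. For its second query it computes $\alpha=1-\tau(y_1)/4\in[3/4,1]$ and takes $x_2=q_2+\delta(1-\alpha)$. The response is $y_2=\alpha s_2$, and so
\[
p(\widehat s)=\alpha\,\tau(s_2)=2\min\{y_2,\alpha-y_2\}.
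\]
Thus $q^*(s)$ is a circuit in $(y_1,y_2)$ whose number of gates is an absolute constant. The last query $x_N=q^*(s)$ returns $y_N=\beta$. Since $|y_2-s_2|\le1/4$, the predictor
\[
\sum_{i=1}^{N-1}M_{8N}\bigl(y_i,h_{q_i}(x)\bigr)+M_{8N}\bigl(y_N,h_{x_N}(x)\bigr)
\]
has error at most $1/4+1/8=3/8$. All sizes are bounded in terms of $N$ alone, because $\varepsilon$ and $\delta$ affect only the values of the weights. The last assertion follows from Theorem~\ref{thm:address}(ii).
\end{proof}

\end{document}
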